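# On the Completeness of Spectral Fingerprints: Scalar Pair Kernels Fail, Equivariant Kernels of Fixed Angular Momentum Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of matrices built from atomic positions contain correlations of high order, and might therefore avoid the degeneracies of the power spectrum and the bispectrum. For every $N\ge7$ we construct non-congruent environments of $N$ neighbours that are isospectral for *every* matrix whose entries are rotation-invariant functions of the two atoms they connect. We then show that such counterexamples cease to exist at a fixed angular momentum, independent of $N$. If the blocks may be arbitrary equivariant polynomials of two neighbour positions, orbitals with $l=16$ determine every environment up to a proper rotation. If the diagonal may also contain sums over neighbours, as in a Laplacian, $d$ orbitals suffice. In both cases $6N+1$ matrices with $O(N^2)$ orbitals per atom are enough. These kernels are more general than Gaussian overlaps, and the values of $l$ need not be optimal.

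---

A representation of an atomic environment is complete if it takes equal values only on environments related by symmetry. Pozdnyakov *et al.* [1] showed that 3- and 4-body correlations are incomplete, and Domina and Ceriotti [2] have since found degeneracies up to 8-body order. Complete descriptors can be built by tagging tuples of atoms [3–5].

Spectral fingerprints need no tags. One diagonalizes a distance, Coulomb or overlap matrix [6–8], and the resulting descriptors perform well in numerical tests [9]. Ref. [1] singled them out as likely to escape its counterexamples, and left their completeness open, as does the review [10]. A single scalar matrix has too few eigenvalues [11], and the natural remedy is to use several kernels, or matrix-valued ones [10]. We ask which degeneracies survive when this remedy is pushed to its limit.

An environment $\mathcal X$ consists of $N$ neighbours $x_j$. Each has a species from a finite list and a position $\mathbf r_j\neq0$ relative to the central atom, and the positions are distinct. We place the same shells of real orbitals on every neighbour, and write $D(g)$ for the action of a rotation $g$ on them. An *overlap-type* matrix has blocks

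$$M_{jk}=K(x_j,x_k),\qquad K(gx,gy)=D(g)K(x,y)D(g)^{T}.\tag{1}$$

A *Laplacian-type* matrix has blocks

$$M_{jk}=K(x_j,x_k)+\delta_{jk}\sum_m J(x_j,x_m),\tag{2}$$

where $J$ is equivariant in the same sense. With $s$ orbitals only, Eq. (1) covers distance, Coulomb and $s$-overlap matrices, with any cutoff function and any number of radial channels.

**Theorem A.** *For every $N\ge7$ there are two environments of $N$ identical atoms, related by no proper or improper rotation, that are isospectral for all overlap-type matrices built on $s$ orbitals. They also share all reflection-invariant correlations up to 4-body order.*

For the construction, fix $a,b,c>0$ and take the tetrahedra

$$\Delta^+=\{(a,b,c),(a,-b,-c),(-a,b,-c),(-a,-b,c)\},\qquad \Delta^-=-\Delta^+ .$$

Place $N-4$ further atoms on the three positive half-axes, with at least one on each and none at the radius of $\Delta^\pm$. Let $\mathcal X^\pm$ consist of these atoms and $\Delta^\pm$. A congruence would permute the positive half-axes, and so preserve the product $xyz$. This product equals $\pm abc$ on $\Delta^\pm$, so no congruence exists.

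Index the atoms $t\in\Delta^+$ and $-t\in\Delta^-$ alike. Let $V$ act as the orthogonal matrix $\frac12\mathbf 1\mathbf 1^T-I$ on these four indices, and as the identity on the others. The block of $M$ within the tetrahedron is the same in both environments. It has constant row and column sums, so it commutes with $V$.

The coupling of an axis atom to $\Delta^\pm$ is $\alpha\mathbf 1\pm\beta\chi$, where $\chi$ lists the signs of one coordinate on $\Delta^+$. Since $V\mathbf 1=\mathbf 1$ and $V\chi=-\chi$, we obtain $VM(\mathcal X^+)V=M(\mathcal X^-)$ for all kernels at once. This is a geometric instance of Godsil–McKay switching [12]. It remains valid if the central atom is given a row.

Finally, a cluster of at most three neighbours that meets the tetrahedron misses one of the axes. Reflecting that coordinate fixes the axis atoms of the cluster and exchanges $\Delta^+$ with $\Delta^-$. This matches the clusters of the two environments and proves Theorem A. Decorated symmetric cores are also used in Ref. [2] to produce degenerate correlations. The point here is the equality of spectra.

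One might expect larger structures to defeat any fixed angular momentum, because a dense ring of atoms supports modes that low-order orbitals on its axis cannot see. This does not happen.

**Theorem B.** *If two environments of $N$ neighbours are not related by a proper rotation, some real symmetric overlap-type matrix, with a polynomial kernel and $O(N^2)$ shells of $l=16$ orbitals, has different spectra on them.*

**Theorem C.** *For Laplacian-type matrices, the same holds with $l=2$.*

Both theorems have a reflection-invariant version. Kernels that are also equivariant under reflections separate all environments not related by a proper or improper rotation, using $l=32$ in Theorem B and $l=5$ in Theorem C. In all four cases, a fixed list of $6N+1$ such matrices separates all inequivalent pairs with $N$ neighbours.

The proofs are in the supplementary material. If all spectra agree, a single linear map intertwines all the matrices of the two environments. At an atom with few neighbours at some distance, this map must be a superposition of rotations, and the coefficients propagate along bonds. The geometry of the sphere always supplies another distance at which there are few neighbours, so one of the rotations eventually carries the whole environment.

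Several questions remain. We do not decide the cases $1\le l\le15$ for Eq. (1), or $l\le1$ for Eq. (2). In particular, Theorem A does not cover Laplacians: with $K=0$ and $J=\mathbf r_j\cdot\mathbf r_m$, the trace of $M^3$ separates $\mathcal X^\pm$. Theorems B and C do not establish completeness of the usual Gaussian overlap matrix, and give no bound on the sensitivity of the inverse map. They show that the angular momentum of a spectral fingerprint need not grow with the number of neighbours, whereas no number of scalar pair kernels can replace it.

---

# Supplementary material

## 1 From spectra to operators

### 1.1 Sites

Fix a set $W$ of $w$ consecutive magnetic numbers, with $w=32$ for Theorem B and $w=5$ for Theorem C. We compare two *sides*, $\mathcal X$ and $\mathcal Y$. For the reflection-invariant versions we take $W=\{1,\dots,w\}$, and the sides are the lists $(\mathcal X,-\mathcal X)$ and $(\mathcal Y,-\mathcal Y)$.

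Each environment has its own unit sphere. The *label* of an atom is its species and radius. A *site* is an occupied direction, and carries the set of labels of its atoms. Let $H_j$ be the span of the orbitals of one shell with magnetic number $s\in W$ about the site $j$, and let $H=\bigoplus_jH_j$ over the sites of all environments.

For non-collinear directions $j,k$, let $g_{jk}$ be the rotation that takes the $z$ axis to $j$ and the half-plane $\{y=0,\ x>0\}$ to the one containing $k$. Define

$$|jk\rangle=D(g_{jk})\sum_{s\in W}|s\rangle\in H_j .$$

In a fixed basis of $H_j$ this is $v(z)=(z^s)_{s\in W}$, where $|z|=1$ encodes the azimuth of $k$ about $j$. Any $w$ distinct vectors $v(z)$ are linearly independent. The rotations taking $j$ to $j'$ act from $H_j$ to $H_{j'}$ as $\mathrm{diag}(\zeta^s)$, one for each $|\zeta|=1$.

Let $\Pi_s$ project on magnetic number $s$, and $\Lambda_a$ on the sites carrying label $a$. For $0<\theta<\pi$ put

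$$B_\theta=\sum_{\angle(j,k)=\theta}|jk\rangle\langle kj|,\qquad L_{\theta,b}=\sum_{\substack{\angle(j,k)=\theta\\ k\text{ carries }b}}|jk\rangle\langle jk| .$$

Pairs are ordered and always lie in one environment. Let $\mathcal A$ be the $*$-algebra generated by the $\Lambda_a\Pi_s$ and $\Lambda_aB_\theta\Lambda_b$, and for Theorem C also by the $\Lambda_aL_{\theta,b}$. Every site has a label, so $\mathcal A$ contains $1$, $\Lambda_a$, $\Pi_s$ and $B_\theta$.

### 1.2 Traces

**Lemma 1.** *If an element of $\mathcal A$ has different traces on the two sides, a matrix of the kind required by the theorem has different spectra on $\mathcal X$ and $\mathcal Y$.*

*Proof.* Since $\dim\mathcal A=O(N^2)$, products of $O(N^2)$ generators span $\mathcal A$, so one such product has different traces.

Let $\iota_a$ include $H_j$ in the orbitals of the atom with label $a$ at $j$, and vanish if there is none. Each generator is $\iota_a^*m\iota_b$, where $m$ is a complex matrix of the form (1), or (2) for $L$. Its kernel is supported on pairs with prescribed labels and angle. The matrix $\iota_a\iota_b^*$ also has the form (1). By cyclicity, some $\mathrm{tr}(m_1\cdots m_n)$ with $n=O(N^2)$ differs between the sides.

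In the reflection-invariant case, replace each kernel by $K(x,y)+K(-x,-y)$, and likewise for $J$. The two terms act on the disjoint sets $W$ and $-W$. The new trace on $\mathcal X$ is therefore the sum of the old traces on $\mathcal X$ and $-\mathcal X$.

Only finitely many orbits of pairs occur. Approximate each kernel uniformly on them by a polynomial, and average over the group. The traces remain different.

Using $n$ shells, put $C=\sum_i m_i\otimes E_{i,i+1}$, with matrix units indexed modulo $n$. The coefficient of $e^{int}$ in $\mathrm{tr}(e^{it}C+e^{-it}C^*)^n$ is $n\,\mathrm{tr}(m_1\cdots m_n)$. Hence for some $t$ this Hermitian matrix has different spectra. Writing it in real form doubles the shells and the multiplicities. ∎

In Secs. 3 and 4 we may thus assume that all traces agree, and must find a rotation taking $\mathcal X$ to an environment on the other side. Products of the $\Lambda_a$ and $1-\Lambda_a$ show that $\mathcal X$ and $\mathcal Y$ have the same multiset of label sets. This settles the case in which both lie on a line through the centre. By symmetry, we assume that $\mathcal X$ does not.

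### 1.3 A fixed list of matrices

Once all pairs are separated, a fixed list follows from the dimension argument of Ref. [13]. Pad all kernels with zeros to a common number $O(N^2)$ of shells, and fix the species of all atoms. The pairs that are isospectral for all kernels of degree at most $\delta$ form a decreasing sequence of algebraic sets in $\mathbb R^{6N}$. This sequence stabilizes, so one finite-dimensional space of kernels, of dimension $d$ say, separates all inequivalent pairs.

For each pair, the kernels that fail form a proper algebraic subset. The lists of $6N+1$ kernels that fail on some pair thus form a semialgebraic set of dimension at most $6N+(6N+1)(d-1)<(6N+1)d$. Almost every list therefore works, for all of the finitely many choices of species.

## 2 Points on a sphere

**Lemma 2.**

(a) *Let two directions make angles $0<\alpha\le\beta<\pi$ with $j$, and have azimuths at most $60^\circ$ apart. Their mutual angle is less than $\beta$.*

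(b) *Let $O$ be an orbit of a finite rotation group $\Gamma$. If the stabilizer of a direction $j$ has order $n\le2$, at most four points of $O$ are nearest to $j$.*

(c) *A circle contains at most 16 points of an orbit of the tetrahedral, octahedral or icosahedral rotation group.*

*Proof.* (a) The cosine of the mutual angle is at least $\cos\alpha\cos\beta+\frac12\sin\alpha\sin\beta$. This exceeds $\cos\beta$ when $\sin\beta>2\cos\beta\tan(\alpha/2)$. That inequality is clear for $\beta\ge\pi/2$, and otherwise follows from $\tan\beta>2\tan(\beta/2)$.

(b) Suppose there are $m\ge5$ nearest points. If $O$ is planar, $\Gamma$ preserves $\{\pm j\}$, so $|\Gamma|\le4$, which is impossible. Otherwise the points span a face of the convex hull, with $|\Gamma|/n$ distinct images. By Euler's formula the face sizes satisfy $\sum_f(m_f-2)=2|O|-4$. Hence $(m-2)|\Gamma|/n<2|\Gamma|$, or $m<2n+2$. Since $n$ divides $m$, this gives $m\le4$.

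(c) Let the circle contain $m\ge3$ points. Its stabilizer is cyclic or dihedral, of order $n\le10$. Every point of the orbit lies on at least $m/n$ of the $|\Gamma|/n$ images of the circle, and two images share at most two points. Thus $m(m/n-1)\le2(60/n-1)$. This implies $m^2-10m\le100$, so $m\le16$. ∎

## 3 Overlap-type matrices

Here $w=32$. Let $\mathcal U$ be the commutant of $\mathcal A$ on $H$, which is closed under adjoints. Representations of $\mathcal A$ with equal traces are equivalent, so some element of $\mathcal U$ maps the first side invertibly onto the second.

Every block $U_{j'j}$ of an element $U\in\mathcal U$ is diagonal, and vanishes unless $j$ and $j'$ have the same label set. Define *colours* as the classes of the equivalence relation generated by "$U_{j'j}\ne0$ for some $U\in\mathcal U$". The projection on a colour commutes with $\mathcal U$.

### 3.1 Rigid fragments

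Call a set $C$ of pairs with a common angle in $(0,\pi)$ *good* if each site occurs at most 16 times in each position, and

$$B_C=\sum_{(j,k)\in C}|jk\rangle\langle kj|$$

commutes with $\mathcal U$. The reverse of a good set is good. A *bond* is a member of any good set. A *fragment* is a connected component of the bond graph with at least two sites. Below, a rotation is regarded as a map from one sphere to a specified sphere, possibly the same.

**Lemma 3.** *Let $U\in\mathcal U$, and let $F$ be a fragment. On $\bigoplus_{j\in F}H_j$, $U$ is a finite sum $\sum_g a_F(g)D(g)$. Each $g$ with $a_F(g)\neq0$ maps $F$ onto a fragment and preserves colours.*

*Proof.* Let $C$ be good, and let the *star* $S_j$ be the set of azimuths of its pairs that start at $j$. The vectors $|jk\rangle$, $(j,k)\in C$, are independent, and so are the $|kj\rangle$. The range of $B_C$ is therefore $\bigoplus_j\mathrm{span}\{v(z):z\in S_j\}$. Both $U$ and $U^*$ preserve it.

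Take $u=U_{j'j}\ne0$ and $z\in S_j$. Then $uv(z)=\sum_{z'\in S_{j'}}c_{z'}v(z')$, so

$$u=\sum_{z'\in S_{j'}}c_{z'}\,\mathrm{diag}\big((z'/z)^s\big).$$

As in Prony's method, an expansion with at most 16 terms is unique, because $w=32$. It thus depends on neither $z$ nor $C$, and each $\zeta$ in it satisfies $\zeta S_j\subseteq S_{j'}$. The same argument for $u^*$ gives the opposite inclusion. Each rotation $g$ in the expansion therefore maps the star of every good set at $j$ onto its star at $j'$. Denote its coefficient by $a_j(g)$.

Applying this to $C$ and to its reverse gives

$$UB_C-B_CU=\sum_{(j,k)\in C}\sum_g\big(a_j(g)-a_k(g)\big)\,|gj,gk\rangle\langle kj| ,$$

where only rotations with $(gj,gk)\in C$ occur. A rotation is determined by the two pairs, so the operators on the right are independent. Hence $a_j=a_k$ along every bond, which defines $a_F$.

A rotation in its support maps the bonds at each site of $F$ onto those at the image site, so it maps $F$ onto a fragment. It preserves colours because $U_{gj,j}\ne0$. ∎

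By composition, if $j$ lies in a fragment and $j'$ has the same colour, a colour-preserving rotation maps that fragment onto a fragment and takes $j$ to $j'$. We call this property *homogeneity*.

### 3.2 Colours are orbits

**Lemma 4.** *The sites of one colour in one environment form a single site, an antipodal pair, or an orbit of a finite rotation group contained in one fragment.*

*Proof.* Consider only sites of this colour. Call two of them *separated* if they are distinct, lie in the same environment, and share no fragment. Suppose the least angle $\theta$ of a separated pair, over all environments, is less than $\pi$. Let $C$ consist of the separated pairs at this angle. We show that $C$ is good, which is a contradiction.

The operator $B_C$ is $B_\theta$ restricted to the colour, minus the sum over pairs inside fragments. The latter sum commutes with $\mathcal U$ by Lemma 3, and hence so does $B_C$.

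Suppose $j$ has at least six partners in $C$. Two have azimuths at most $60^\circ$ apart, so by Lemma 2(a) they are closer than $\theta$ and share a fragment. By homogeneity, the fragment of $j$ contains another site $j_1$ of this colour, closer than $\theta$ to $j$.

By Lemma 2(a) again, every partner is more than $60^\circ$ from $j_1$ in azimuth, and partners in different fragments are more than $60^\circ$ apart. The partners thus lie in at most four fragments.

In each of these fragments, homogeneity makes the colour an orbit of the finite group of colour-preserving rotations. The partners are the points of this orbit nearest to $j$. Their azimuths miss a closed arc of $120^\circ$, so the stabilizer of $j$ has order at most two. By Lemma 2(b), $j$ has at most $4\times4=16$ partners, and $C$ is good.

All separated pairs are therefore antipodal. If an environment contains one, it has no third site of this colour, since that site would share a fragment with both. Otherwise the colour is a single site or lies in one fragment, where it is an orbit. ∎

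### 3.3 Joining the colours

Call a colour a *ring* if it forms an orbit of a cyclic or dihedral group with more than 16 sites. By Lemma 4 and homogeneity, it then has the same shape in every environment in which it occurs. It consists of one regular polygon with at least 17 vertices, or two with at least 9 each. Its sites make at most two different angles with the poles of its axis, which we call its *polar angles*.

By Lemma 2(c), a circle can contain more than 16 sites of a colour only if the colour is a ring and the radius is a polar angle. Consequently, the pairs with given colours and a given angle in $(0,\pi)$ form a good set, unless the angle is a polar angle of one of these colours.

If $\mathcal X$ has no ring, all its non-collinear pairs are bonds, and it is a single fragment $F$.

Now let an environment contain a ring $Q$ in a fragment $F$, and let $j\notin Q$ be a site off its axis. One polygon of $Q$ has at least nine vertices other than $-j$. They make at least five different angles with $j$, all in $(0,\pi)$. At most four of these are polar angles of the two colours, so $j$ is bonded to $Q$. Thus $F$ contains every site except possibly the two poles.

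Choose $U\in\mathcal U$ mapping the first side invertibly onto the second. If $F$ contains all sites of $\mathcal X$, any $g$ with $a_F(g)\ne0$ maps $\mathcal X$ into an environment of the second side. It preserves labels, and both environments have $N$ atoms, so it is the required rotation.

Otherwise let $k\notin F$ be an occupied pole, and choose $k'$ with $U_{k'k}\ne0$. The site $k$ lies in no fragment, so no site of its colour does. Take $j\in Q$ and $\theta=\angle(j,k)$. The $(k',j)$ block of $UB_\theta=B_\theta U$ reads

$$\sum_{k_1}U_{k'k_1}|k_1j\rangle\langle jk_1|=\sum_g a_F(g)\,|k',gj\rangle\langle j,g^{-1}k'| ,$$

where both sums are restricted to angle $\theta$.

On the left, $k_1=\pm k$. On the right, $k'$ is a pole of $gQ$, so $g^{-1}k'=\pm k$. The vectors $\langle j,\pm k|$ are independent, and $U_{k'k}|kj\rangle\ne0$. Hence some $g$ in the support has $gk=k'$.

This rotation matches $F$ and $k$, with their labels. Any remaining site lies at $-k$ or $-k'$, and is matched because the multisets of label sets agree. This proves Theorem B. ∎

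## 4 Laplacian-type matrices

Here $w=5$. The diagonal terms let us exploit the fact that a planar graph has a vertex of degree at most five.

### 4.1 Small stars

For a finite subset $S$ of the unit circle, put $\tau(S)=\sum_{z\in S}v(z)v(z)^*$. Call $S$ *regular* if it is a regular triangle, square or pentagon.

**Lemma 5.** *Let $u\ne0$ be diagonal with $u\tau(S)=\tau(S')u$, where one of $S,S'$ has between one and five points. Then $u$ is a combination of rotations $\mathrm{diag}(\zeta^s)$ with $\zeta S=S'$.*

*Proof.* In terms of power sums, $u_sp_k=p'_ku_{s-k}$ whenever $s,s-k\in W$. Taking $k=0$ gives $|S|=|S'|=n$. The elementary symmetric functions obey $e_{n-k}=e_n\bar e_k$.

Suppose $p_q$ or $p'_q$ is nonzero for some $q\in\{1,2\}$, and take the least such $q$. The equations with $k=\pm q$ give $|p_q|=|p'_q|$ and $u_s=\sum a_\zeta\zeta^s$, summed over $\zeta^q=p'_q/p_q$.

For $k\le5-q$ there are at least $q$ consecutive equations, so $a_\zeta\ne0$ implies $p'_k=\zeta^kp_k$. By Newton's identities, $S'$ and $\zeta S$ share $e_k$ for $k\le5-q$. Since $e_q\neq0$, they share $e_n=e_{n-q}/\bar e_q$, and hence all $e_k$. Thus $S'=\zeta S$.

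Otherwise $e_1=e_2=0$ for both sets, so both are regular and $S'=\zeta S$ for some $\zeta$. The equations with $k=n$ make $\zeta^{-s}u_s$ periodic on $W$ with period $n$, which gives the claim. ∎

### 4.2 Edges and links

As in Kruskal's algorithm, we treat the occurring angles $\theta\in(0,\pi)$ in increasing order. At stage $\theta$, the *old components* are those of the graph that joins sites closer than $\theta$. The *new edges* are the ordered pairs of atoms at angle $\theta$ in different old components. Edges from earlier stages are *old*, and they connect each old component. An edge runs from its *tail* to its *head*, and its *type* consists of the two labels and the angle.

Let $E$ be the set of old and new edges. Define $T:\mathbb C^E\to H$ by $T\delta_{(j,k)}=|jk\rangle$, and let $R$ reverse the edges. Let $\mathcal B$ be the $*$-algebra on $H\oplus\mathbb C^E$ generated by $\mathcal A$, $T$, $R$ and the projections on types. A set $C$ of edges is *accessible* if its projection $P_C$ lies in $\mathcal B$. Put $T_C=TP_C$.

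A *link* is a partial injection $\lambda$ from edges of one type to edges of one type, such that:

- the operator $\delta_e\mapsto\delta_{\lambda e}$, zero off the domain, lies in $\mathcal B$;
- $e$ and $\lambda e$ lie in the same component of the graph $E$ on sites;
- $g_{\lambda e}=g_eh$ for a fixed rotation $h$.

Domains of links are accessible. Inverses and composites of links are links, and so is reversal on each type. Within an environment, an edge is determined by its type and by $g_e$. Hence the union of all links with given types and $h$ is a link, which we call *maximal*. Two edges are *linked* if a link takes one to the other.

**Lemma 6.** *Let $C,C'$ be accessible sets, each of one type, whose stars at a site $j$ have between one and five points. Suppose (i) neither of these stars is regular, or (ii) $C$ and $C'$ have the same star at every site. Then each edge of $C$ at $j$ is linked to each edge of $C'$ at $j$.*

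*Proof.* Let $\Omega$ be the set of sites at which the pair of stars is a rotated copy of that at $j$. For an angle $\psi$, let $\lambda$ take an edge of $C$ with tail in $\Omega$ to the edge of $C'$ at the same site whose azimuth is larger by $\psi$, if there is one. We show that $\lambda\in\mathcal B$.

Over $\Omega$, both $T_C$ and $T_{C'}$ are injective. Thus $\lambda=T_{C'}^*GT_C$, where $G=(T_{C'}^+)^*\lambda T_C^+$ is built from pseudoinverses and is block diagonal in the sites. By the double commutant theorem, it suffices that $G$ commutes with every operator on $H$ that commutes with the $\Pi_s$, $T_CT_C^*$ and $T_{C'}T_{C'}^*$.

Let $u$ be a nonzero block of such an operator, with at least one of its two sites in $\Omega$. Lemma 5 expands $u$ in rotations that match the stars of $C$, and also in rotations that match those of $C'$. In case (ii) these sets of rotations coincide. In case (i) each has at most two members, so by independence only common members occur.

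Hence both sites lie in $\Omega$, and $u$ is a combination of rotations matching both stars. Each such rotation intertwines the corresponding blocks of $G$. ∎

We prove two statements by induction over the stages:

(I) The compression of $\mathcal B$ to $H$ is $\mathcal A$.

(II) All edges in one component are linked.

### 4.3 Admitting new edges

For (I), it suffices to show that $T_CT_C^*$ and $T_CRT^*$ lie in $\mathcal A$, where $C$ is the set of new edges of one type. The corresponding sums over *all* atom pairs of this type are generators of $\mathcal A$. We must subtract the pairs inside old components.

By (II) at the previous stage, each such pair is $(\text{tail of }e,\ \text{tail of }\lambda_ie)$ for one of finitely many maximal links $\lambda_i$. For a given $i$, the type of the pair $(j,k)$ is fixed, and $g_{jk}=g_e\rho_i$, $g_{kj}=g_{\lambda_ie}\rho'_i$ with fixed rotations $\rho_i,\rho_i'$ about $z$. So $\lambda_i$ produces each pair at most once.

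The pair produced by $\lambda_i$ at $e$ is also produced by $\lambda_n$ exactly when $e\in\mathrm{dom}(\lambda_n\mu)$. Here $\mu$ is the maximal link between the two domain types with $h=\rho_i\rho_n^{-1}$. Removing these accessible sets for $n<i$ makes every pair occur once.

The sums to be subtracted are now sums of $T\lambda_i^*\lambda_iT^*$ and of $T\lambda_i^*T^*$, multiplied on both sides by combinations of the $\Pi_s$. They lie in $\mathcal A$ by (I) at the previous stage. This proves (I).

### 4.4 Linking new edges

Call a minimal nonempty accessible set a *class*. It has a single type, and its reverse is a class. Call a site *bound* if it has an old edge, and *free* otherwise. We use four facts.

*Thin classes.* The operator $\sum_s\Pi_sT_CT_C^*\Pi_s$ multiplies $H_j$ by the number of edges of $C$ at $j$. Let $C$ be a class, and let $\Pi\in\mathcal B$ project on a set of sites where this number is at most five. The range projection of $T_C^*\Pi T_C$ selects exactly the edges of $C$ at those sites. So a class is either *thin*, with all stars of size at most five, or *thick*, with all nonempty stars larger. On a thin class, the label set of the tail is constant, as is whether the tail is free.

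*Rotations.* Suppose two edges of a class at one site are linked, and their azimuths differ by $\psi$. Then every star of the class is invariant under $\psi$, because the link restricted to the class has a nonempty accessible domain.

*Empty sectors.* By Lemma 2(a), a new and an old edge at the same site are more than $60^\circ$ apart.

*Planarity.* No site is closer than $\theta$ to both ends of a new edge, as in a relative neighbourhood graph [14]. In particular, no site lies inside an edge. If two edges crossed, the endpoint nearest to the crossing would be closer than $\theta$ to both ends of the other edge. The new edges therefore give a planar graph on the sites.

The proof of (II) has four steps.

1. *Every new edge, or its reverse, lies in a thin class.* The exceptions form a union of classes closed under reversal. If there were any, planarity would give a site with between one and five neighbours through them. One of these classes would then be thin.

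2. *A new edge in a thin class, with a bound tail, is linked to the old edges there.* The old edges at this site are linked by induction. The star of each old class is thus a coset of a finite cyclic group, and the empty sector limits it to two points. The empty sector also prevents the new star from being regular. Lemma 6(i) applies.

3. *The nonempty stars of a thick new class have no gap above $60^\circ$.* Two edges of such a star are at most $60^\circ$ apart, so their heads are bound and lie in one old component. By steps 1 and 2 the reverse edges are linked to that component, and hence to each other. The stars are therefore invariant under a nonzero rotation of at most $60^\circ$.

   It follows that a thick new class has free tails and bound heads. By step 2, all edges at a bound site are linked.

4. *All edges at a free site are linked.* First take two edges at most $60^\circ$ apart. If their heads are distinct sites, or one bound site, they are linked through an old component.

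   Otherwise they join the same two free sites, with different labels. Edges with two free ends are thin in both directions. Those with a given type and given label sets at the ends therefore form an accessible set. The two such sets containing our edges have the same stars everywhere. These stars have at most five points, since distinct free heads are more than $60^\circ$ apart. Lemma 6(ii) applies.

   Now take any two edges at the site. If both classes are thin and neither star is regular, use Lemma 6(i). Otherwise one star is thick or regular. Its edges are mutually linked, by the preceding case if it is thick, and by Lemma 6(ii) if it is regular. Every other edge at the site is within $60^\circ$ of one of them.

Together with reversal, this proves (II).

### 4.5 Recovering the environment

Since $\mathcal X$ is not collinear, it is a single component after the last stage. Fix an edge $e_0$ of $\mathcal X$. For each atom $k$, choose a link $\lambda_k$ such that $\lambda_ke_0$ has tail $k$. The set $C=\bigcap_k\mathrm{dom}\,\lambda_k$ is accessible and contains $e_0$.

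By (I), $T_CT_C^*\in\mathcal A$. Its trace on either side is five times the number of edges of $C$ there. So $C$ contains an edge $e$ on the second side.

The rotation $g_eg_{e_0}^{-1}$ takes every atom $k$ to the tail of $\lambda_ke$, which has the same label. Both environments have $N$ atoms, so this rotation is a congruence. This proves Theorem C. ∎
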